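# On beating a benchmark at many horizons with one portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probabilities of falling short of, and of outperforming, a stochastic benchmark in an arbitrage-free, possibly incomplete, geometric Brownian motion market. The target growth rate is fixed, and degenerate targets and benchmarks are excluded. A constant proportion portfolio is known to optimise the exponential decay rates of these probabilities. We determine, up to constant factors, how much one portfolio can improve on the probabilities themselves at all large horizons simultaneously. The answer is given by an optimal stopping problem on the zeros of a simple random walk. We also prove an exact dichotomy. Along a set of horizons which those zeros meet infinitely often, the constant proportion portfolio is uniquely optimal, the pre-exponential constant included. Along any other unbounded set, it can be beaten by a factor that tends to infinity.

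## 1 Introduction

A fund is usually compared with its benchmark on many dates, and it has to meet all the comparisons with the same portfolio. Let $Z^\pi_t$ be the ratio of the wealth produced by portfolio $\pi$ to the price of the benchmark, and let $L^\pi_t=(1/t)\ln Z^\pi_t$. Given a target $q$, the manager would like $P(L^\pi_t<q)$ to be small, or $P(L^\pi_t\ge q)$ to be large, at every horizon $t$ of interest.

Pham [12] and Stutzer [16] proposed optimising the exponential decay rates of these probabilities. For the geometric Brownian motion model of Browne [3], Puhalskii [13] found both optimal rates and proved that a constant proportion portfolio $\hat\pi$ attains them. Models with economic factors were treated by Hata, Nagai and Sheu [8], Nagai [11], Puhalskii and Stutzer [15], and Puhalskii [14]. Those results are logarithmic, so they do not separate portfolios whose probabilities differ by a subexponential factor. For a complete market and one given horizon, the optimal probability itself is known, see Kulldorff [9], Browne [4], and Föllmer and Leukert [5]. The optimal portfolio then depends on the horizon. Forré [6] studies related error exponents and horizon-dependent designs for tests based on betting. As far as we know, the trade-off between horizons has not been determined, even for a complete market.

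Our aim is to determine that trade-off for the model of [13], under the nondegeneracy hypothesis (H) of Section 2. We measure the gain of a portfolio at time $t$ by an explicit power of the ratio of its probability to that of $\hat\pi$. We prove that a schedule of gains at large horizons is attainable, up to a constant factor, if and only if a certain optimal stopping problem has bounded value. In that problem, one watches a simple random walk and may collect the scheduled gain once, at a time when the walk is at zero. The necessity holds for all portfolios, without the growth restriction of [13], and the sufficiency is proved by constructing a bounded feedback portfolio.

We then strengthen the optimality theorem of [13] from decay rates to ratios of probabilities. Every portfolio whose wealth process differs from that of $\hat\pi$ is worse than $\hat\pi$ by at least a fixed factor at all large horizons outside an exceptional set. The possible exceptional sets are precisely those which the zeros of the walk meet only finitely often. For example, if performance is reviewed at the times $1,4,9,\dots$, then $\hat\pi$ is uniquely optimal in the long run. If it is reviewed at the times $1,8,27,\dots$, then $\hat\pi$ can be beaten by an unbounded factor.

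Several ideas are borrowed. The power transformation that approximately linearises the Bellman equation is the distortion transformation of Zariphopoulou [17]. The change of measure in Section 5 is the exponential tilting used by Bahadur and Ranga Rao [1], which here coincides with the myopic probability of Guasoni and Robertson [7]. The use of weighted counts of visits and of their moments follows Benjamini, Pemantle and Peres [2]. The exceptional horizons are analogous to the points of superefficiency in Le Cam [10].

The paper is organised as follows. Section 2 gives the model, a heuristic, and the results. Section 3 solves the stopping problem and constructs sub- and supersolutions of the Bellman equation. Theorem 2.1 is proved in Section 4, and Theorems 2.2 and 2.3 in Section 5. Section 6 contains examples.

## 2 The model, a heuristic, and the main results

Let $W$ be a multidimensional standard Wiener process relative to a filtration $(\mathcal F_t)$ on a complete probability space. There is a safe security with interest rate $r$. The prices of the $d$ risky securities and of the benchmark satisfy

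$$
\frac{dS^i_t}{S^i_t}=a^i\,dt+b^i\cdot dW_t,\qquad \frac{dI_t}{I_t}=\alpha\,dt+\beta\cdot dW_t ,
$$

with constant coefficients. We write $a$ for the vector with entries $a^i$ and $b$ for the matrix with rows $b^i$.

A *portfolio* is a progressively measurable $\mathbb R^d$-valued process $\pi$ such that $\int_0^t\|\pi_s\|^2ds<\infty$ a.s. for all $t$. Its entries are the fractions of a self-financing wealth $X^\pi$ held in the risky securities. We let $Z^\pi=X^\pi/I$. The initial value $Z_0>0$ is $\mathcal F_0$-measurable and does not depend on $\pi$.

We assume that there is no arbitrage, that is, $a-r\mathbf 1=b\vartheta$ for some $\vartheta$ in the range of $b^T$. Let $\beta^{(1)}$ and $\beta^{(2)}$ be the orthogonal projections of $\beta$ onto the range of $b^T$ and the nullspace of $b$. Put

$$
\theta=\vartheta-\beta^{(1)},\quad \sigma=\|\beta^{(2)}\|,\quad q_0=\vartheta\cdot\beta^{(1)}+r-\alpha+\frac{\sigma^2}2,\quad w=q_0+\frac{\|\theta\|^2}2 .
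$$

It is convenient to use as the control $x_t=b^T\pi_t-\beta^{(1)}$, which can take any value in the range of $b^T$. Itô's formula gives

$$
d\ln Z^\pi_t=M(x_t)\,dt+N(x_t)\cdot dW_t, \tag{2.1}
$$

where $M(x)=q_0+\theta\cdot x-\|x\|^2/2$ and $N(x)=x-\beta^{(2)}$. For $\mu<1$, define

$$
\hat x(\mu)=\frac{\theta}{1-\mu},\qquad v(\mu)=\|\hat x(\mu)\|^2+\sigma^2,\qquad \Lambda(\mu)=\mu q_0+\frac{\mu\|\theta\|^2}{2(1-\mu)}+\frac{\mu^2\sigma^2}2 .
$$

Direct calculation shows that

$$
\mu M(x)+\frac{\mu^2}2\|N(x)\|^2=\Lambda(\mu)-\frac{\mu(1-\mu)}2\|x-\hat x(\mu)\|^2, \tag{2.2}
$$

$$
M(\hat x(\mu))+\mu v(\mu)=\Lambda'(\mu). \tag{2.3}
$$

The following hypothesis is in force throughout.

**(H)** *There is no arbitrage, $\theta\ne0$, $q\ne w$, and $q>q_0$ if $\sigma=0$. In addition, $EZ_0^\lambda<\infty$, where $\lambda$ is the unique solution of $\Lambda'(\lambda)=q$ in $(-\infty,1)$.*

The condition $\theta\neq0$ means that $b\beta\ne a-r\mathbf 1$. The conditions on $q$ remove the target at which both optimal rates vanish and the growth rates that can be secured without risk. The moment condition is weaker than condition (2.13) of [13].

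Since $\Lambda'(0)=w$, the sign of $\lambda$ is that of $q-w$. We put

$$
v=v(\lambda),\qquad J=\lambda q-\Lambda(\lambda)=\frac{\lambda^2v}2,\qquad 
\kappa=\frac{v}{\Lambda''(\lambda)}=\frac{\|\theta\|^2(1-\lambda)^{-2}+\sigma^2}{\|\theta\|^2(1-\lambda)^{-3}+\sigma^2}.
$$

Thus $\kappa>1$ if $q<w$, and $0<\kappa<1$ if $q>w$. The probability to be optimised is

$$
p^\pi_t=\begin{cases}P(L^\pi_t<q),&\text{if } q<w\quad\text{(to be minimised)},\\ P(L^\pi_t\ge q),&\text{if } q>w\quad\text{(to be maximised)}.\end{cases}
$$

The portfolio $\hat\pi$ of [13] is a constant portfolio with $x_t=\hat x(\lambda)$, and $J$ is the optimal decay rate found there. We write $\hat Z=Z^{\hat\pi}$ and $\hat p_t=p^{\hat\pi}_t$. If $c_0$ is the value of the standard normal density at zero, then

$$
\hat p_t\sim \frac{c_0\,EZ_0^\lambda}{\sqrt{2Jt}}\;e^{-Jt}\quad\text{as }t\to\infty. \tag{2.4}
$$

This Gaussian tail estimate is verified at the start of Section 5, independently of Sections 3 and 4. We define the *gain* of $\pi$ at time $t>0$ by

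$$
G^\pi_t=\bigl(p^\pi_t/\hat p_t\bigr)^{1/(1-\kappa)}\in[0,\infty].
$$

In both cases a greater gain is better, and $\hat\pi$ has gain one.

The following heuristic, which is not used in the proofs, suggests which gains are possible. Take $z=\ln Z-qt$ as the state and seek the value function in the form $e^{Jt+\lambda z}\psi(t,z)^\kappa$. If $\psi$ varies slowly, then to leading order the Bellman equation is $\psi_t+v\psi_{zz}/2=0$. Each horizon of interest acts as a source at $z=0$. Hence $\psi$ is a heat potential of a measure on the time axis, and the corresponding portfolio should have gain about $\psi(t,0)/\psi(0,0)$ at time $t$. The least potential above a given schedule is the value of a stopping problem on the zeros of a Wiener process, viewed at unit resolution.

To state the results, let $Y$ be a simple symmetric random walk on $\mathbb Z$ started at zero, and let

$$
\Xi=\{n\ge0:\ Y_{2n}=0\},\qquad g_n=P(n\in\Xi)=\binom{2n}{n}4^{-n}\asymp(1+n)^{-1/2}.
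$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants. For a sequence $\phi=(\phi_n,\,n\ge1)$ of nonnegative numbers, let

$$
\mathcal V(\phi)=\sup_\tau E\,\phi_\tau\mathbf 1_{\{\tau\in\Xi\}},
$$

the supremum being over bounded stopping times $\tau\ge1$ of $(Y_{2n})$.

**Theorem 2.1.** *Assume (H). There exist a constant $C$ and a positive integer $n_0$, depending only on the coefficients, on $q$ and on the law of $Z_0$, such that the following holds for every nonnegative sequence $\phi$ with $\phi_n=0$ for $n\le n_0$.*

1. *If $\mathcal V(\phi)\le1$, then there is a bounded portfolio $\pi$ such that $G^\pi_t\ge(1+\phi_{\lceil t\rceil})/C$ for all $t\ge n_0$.*
2. *If some portfolio $\pi$ and some times $t_n\in(n-1,n]$ satisfy $G^\pi_{t_n}\ge\phi_n$ for all $n$, then $\mathcal V(\phi)\le C$.*

For $A\subset(0,\infty)$, let $\lceil A\rceil=\{\lceil t\rceil:t\in A\}$ and $\chi(A)=P(\Xi\cap\lceil A\rceil\ne\emptyset)$. Then $\mathcal V(\mathbf 1_{\lceil A\rceil})=\chi(A)$. Applying the theorem to multiples of $\mathbf 1_{\lceil A\rceil}$ gives $\sup_\pi\inf_{t\in A}G^\pi_t\asymp1/\chi(A)$. In other words, uniformly over nonempty sets $A\subset(n_0,\infty)$,

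$$
\inf_\pi\ \sup_{t\in A}\ \sqrt t\,e^{Jt}P(L^\pi_t<q)\asymp\chi(A)^{\kappa-1}\quad\text{if }q<w, \tag{2.5}
$$

$$
\sup_\pi\ \inf_{t\in A}\ \sqrt t\,e^{Jt}P(L^\pi_t\ge q)\asymp\chi(A)^{\kappa-1}\quad\text{if }q>w. \tag{2.6}
$$

The next two theorems involve no unspecified constants. We call $A$ *thin* if $\Xi\cap\lceil A\rceil$ is a.s. finite or, equivalently, if $\chi(A\cap(l,\infty))\to0$ as $l\to\infty$. By recurrence, $(0,\infty)$ is not thin.

**Theorem 2.2.** *Assume (H). For every portfolio $\pi$, the limit*

$$
\Gamma(\pi)=\lim_{t\to\infty}\frac{E(Z^\pi_t)^\lambda}{E\hat Z_t^\lambda}
$$

*exists. It belongs to $[1,\infty]$ if $q<w$ and to $[0,1]$ if $q>w$. It equals one if and only if $Z^\pi$ and $\hat Z$ are indistinguishable. Furthermore, there is a thin set $A_\pi$ such that*

$$
\liminf_{t\to\infty,\ t\notin A_\pi}\frac{p^\pi_t}{\hat p_t}\ge\Gamma(\pi)\ \text{ if }q<w,\qquad 
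\lim_{t\to\infty,\ t\notin A_\pi}\frac{p^\pi_t}{\hat p_t}=\Gamma(\pi)\ \text{ if }q>w .
$$

**Theorem 2.3.** *Assume (H) and let $A\subset(0,\infty)$ be unbounded. If $A$ is not thin, then every portfolio for which $Z^\pi$ is not indistinguishable from $\hat Z$ satisfies*

$$
\limsup_{t\to\infty,\ t\in A}\frac{P(L^\pi_t<q)}{P(L^{\hat\pi}_t<q)}>1\ \text{ if }q<w,\qquad 
\liminf_{t\to\infty,\ t\in A}\frac{P(L^\pi_t\ge q)}{P(L^{\hat\pi}_t\ge q)}<1\ \text{ if }q>w .
$$

*If $A$ is thin, then there is a bounded portfolio for which, as $t\to\infty$ in $A$, the first ratio tends to zero if $q<w$ and the second tends to infinity if $q>w$.*

## 3 Solving the auxiliary problems

We begin with the stopping problem. Given masses $m_n\ge0$ for $n\geq 1$, we put $m_0=0$ and

$$
h_n=\sum_{j\ge n}m_jg_{j-n},\qquad n\ge0. \tag{3.1}
$$

The first lemma is a version of the standard representation of a Snell envelope as a potential.

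**Lemma 3.1.**

1. *If $\phi$ has finite support, then there are masses carried by that support such that $h_n\ge\phi_n$ for $n\geq1$, $h_n=\phi_n$ whenever $m_n>0$, and $h_0=\mathcal V(\phi)$.*
2. *If $\mathcal V(\phi)\le1$, then there are masses such that $h_0\le1$ and $1+h_n\ge\phi_n$ for $n\ge1$.*

*Proof.* For part 1, define $m_n=(\phi_n-\sum_{j>n}m_jg_{j-n})^+$ by backward recursion. Only the formula for $h_0$ needs a proof. By the Markov property,

$$
E\,\phi_\tau\mathbf 1_{\{\tau\in\Xi\}}\le E\,h_\tau\mathbf 1_{\{\tau\in\Xi\}}=E\,\mathbf 1_{\{\tau\in\Xi\}}\sum_{j\ge\tau}m_j\mathbf 1_{\{j\in\Xi\}}\le h_0 .
$$

Equality holds if $\tau$ is the first $n\in\Xi$ with $m_n>0$, or a fixed time beyond the support if there is no such $n$.

For part 2, let $m^{(i)}$ be the masses for $(\phi_n\mathbf 1_{\{n\le i\}})$. Since $\sum_jm^{(i)}_jg_j\le1$, they converge coordinatewise along a subsequence to masses with $h_0\le1$. For $n\le l\le i$,

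$$
\phi_n\le\sum_{j=n}^lm^{(i)}_jg_{j-n}+\sup_{j>l}\frac{g_{j-n}}{g_j}.
$$

Let $i\to\infty$ and then $l\to\infty$, and note that $g_{j-n}/g_j\to1$ as $j\to\infty$. □

We next modify the heat kernel so that it absorbs the terms neglected in the heuristic. For a function $f(t,z)$, let

$$
Hf=f_t+\frac v2f_{zz},\qquad \mathcal E(f)=\Bigl|\frac{f_z}f\Bigr|^3+\Bigl|\frac{f_{zz}}f\Bigr|^{3/2},
$$

the latter being defined where $f>0$. Introduce three even functions:

- $F_1(\xi)=|\xi|-\ln(1+|\xi|)$;
- $F_3(\xi)=-|\xi|-\ln(1-|\xi|)$ for $|\xi|<1$, and $F_3(\xi)=\infty$ otherwise;
- $F_2(\xi)=F_3(\xi)$ for $|\xi|<1/2$, and $F_2(\xi)=F_3(1/2)+|\xi|-1/2$ otherwise.

The derivative of $F_2$ is Lipschitz, and we set $F_2''(\pm1/2)=0$. Let $\gamma_1=-4$ and $\gamma_2=\gamma_3=8$. For $\epsilon>0$ and $\tau\ge0$, put

$$
k_i(\tau,z)=s^{-1/2}\exp\bigl(\gamma_is^{-1/2}-sF_i(\epsilon z/s)\bigr),\qquad s=18+\epsilon^2v\tau .
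$$

**Lemma 3.2.** *Let $k(t,z)=k_i(T-t,z)$ for $t\le T$. If $i=1$ or $i=2$, then*

$$
|k_z|\le\epsilon k,\qquad \mathcal E(k)\le3\epsilon^3,\qquad (-1)^iHk\ge\frac v{24\epsilon}\,k\,\mathcal E(k). \tag{3.2}
$$

*If $i=3$, then $k$ is of class $C^{1,2}$ and at every point at least one of the following holds:*

$$
k>0\ \text{ and }\ Hk\ge\frac v{24\epsilon}\,k\,\mathcal E(k);\qquad\quad Hk\ge\frac v{24}\bigl(\epsilon|k_z|+|k_{zz}|\bigr). \tag{3.3}
$$

*Proof.* By symmetry, let $\xi=\epsilon z/s\ge0$. Write $F=F_i$ and $y=F'(\xi)$. Where $k>0$,

$$
\frac{k_z}k=-\epsilon y,\qquad\frac{k_{zz}}k=\epsilon^2\Bigl(y^2-\frac{F''}s\Bigr),\qquad\frac{Hk}k=\epsilon^2vD,
$$

with

$$
D=\Psi+\frac{1-F''}{2s}+\frac{\gamma_i}{2s^{3/2}},\qquad\Psi=F-\xi y+\frac{y^2}2 .
$$

Note that $\Psi=0$ at $\xi=0$ and that $d\Psi=(y-\xi)\,dy$. Note also that if $y\le1$ and $0\le F''\le4$, then

$$
\mathcal E(k)\le\epsilon^3(2y^3+8s^{-3/2})\le3\epsilon^3. \tag{3.4}
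$$

Let $i=1$. Then $y<1$, $\xi=y/(1-y)$ and $F''=(1-y)^2$. Hence $\Psi\le-y^3/3$ and $1-F''\le2y$. Since $y/s\le y^3/6+s^{-3/2}$, we get $D\le-y^3/6-s^{-3/2}$. With (3.4), this gives (3.2).

Let $i=3$ and $\xi<1$. Then $\xi=y/(1+y)$, $F''=(1+y)^2$ and $\Psi\ge y^3/(3(1+y))$.

- If $\xi<1/2$, then $y<1$, $\Psi\ge y^3/6$ and $F''-1\le3y$. Since $3y/(2s)\le y^3/12+3s^{-3/2}$, we get $D\ge y^3/12+s^{-3/2}$. With (3.4), this gives the first alternative in (3.3).
- If $1/2\le\xi<1$, then $y\ge1$, $\Psi\ge y^2/6$ and $F''-1\le3y^2$. Since $s\ge18$, we get $D\ge y^2/12$ and $\epsilon|k_z|+|k_{zz}|\le2\epsilon^2y^2k$. This gives the second alternative.

Near $\xi=1$, the function $k_3$ is a smooth multiple of $((1-\xi)^+)^s$ with $s\geq18$. It is therefore $C^{1,2}$, and the second alternative is trivial for $\xi\ge1$.

Finally, let $i=2$. For $\xi<1/2$ the calculation is the one for $i=3$. For $\xi\ge1/2$ we have $y=1$, $F''=0$, $D\ge\Psi\ge1/6$ and $\mathcal E(k)=2\epsilon^3$, so (3.2) holds. □

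For $i=1,2$, a *potential of type $i$* is a function

$$
\psi(t,z)=m_\infty+\sum_{n:\ t_n\ge t}m_nk_i(t_n-t,z), \tag{3.5}
$$

where $t_n\in(n-1,n]$, $m_\infty\ge0$ and $h_0<\infty$. For type 2 we allow only finitely many nonzero masses. Between the dates $t_n$, the series and its derivatives $\partial_t,\partial_z,\partial_z^2$ converge locally uniformly.

By Jensen's inequality, $\psi\,\mathcal E(\psi)$ does not exceed the sum of the terms $m_nk_i\,\mathcal E(k_i)$. Consequently, **(3.2) holds with $\psi$ in place of $k$** between the dates, as long as $\psi>0$. This is what makes our estimates independent of the number of horizons. Since $k_i(\tau,\cdot)$ is greatest at zero, we also have

$$
e^{-\epsilon|z|}\psi(t,0)\le\psi(t,z)\le\psi(t,0). \tag{3.6}
$$

Given a portfolio $\pi$ and a constant $K$, called the *shift*, let

$$
z_t=\ln Z^\pi_t-qt+K.
$$

By the *drift* of a function of $(t,z_t)$ we mean the coefficient of $dt$ in its Itô differential between the dates $t_n$. Itô's formula applies to $k_2$ as well, by the Itô–Tanaka and occupation times formulae for $F_2$.

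**Lemma 3.3.** *There is $\epsilon_0\in(0,|\lambda|]$, depending only on the coefficients and on $q$, such that the following holds for $\epsilon\le\epsilon_0$ and every shift.*

1. *For every portfolio, the drift of $e^{Jt+\lambda z_t}\psi(t,z_t)^\kappa$ is nonpositive if $\lambda>0$ and $\psi$ is of type 1. It is nonnegative if $\lambda<0$ and $\psi$ is of type 2.*
2. *Let $\psi$ be of type 1 with $m_\infty>0$. Then the feedback rule*
$$
x_t=\hat x\Bigl(\lambda+\kappa\,\frac{\psi_z(t,z_t)}{\psi(t,z_t)}\Bigr) \tag{3.7}
$$
*defines a bounded portfolio. Under it, for every $T$, the drift of $e^{Jt+\lambda z_t}\psi(t,z_t)^{\kappa-1}k_i(T-t,z_t)$ on $[0,T]$ is nonpositive if $\lambda<0$ and $i=1$. It is nonnegative if $\lambda>0$ and $i=3$.*

*Proof.* We may restrict attention to times at which $\psi>0$. Let $u=\psi_z/\psi$ and $\mu=\lambda+\kappa u$. Then

$$
|u|\le\epsilon,\qquad |u|^3\le\mathcal E(\psi)\le3\epsilon^3,\qquad |u_z|\le2\mathcal E(\psi)^{2/3},\qquad \psi_{zz}/\psi=u^2+u_z .
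$$

The constants implied by $O(\cdot)$ below do not depend on $\psi$, on the portfolio, or on $\epsilon$, provided $\epsilon$ is small. Since $\Lambda'(\lambda)=q$ and $\kappa\Lambda''(\lambda)=v$, Taylor's formula gives

$$
J+\Lambda(\mu)-\mu q=\frac{\kappa v}2u^2+O(|u|^3),\quad\Lambda'(\mu)-q=vu+O(u^2),\quad v(\mu)=v+O(|u|). \tag{3.8}
$$

For part 1, let $\delta=x_t-\hat x(\mu)$. The drift divided by the process equals

$$
\kappa\frac{\psi_t}\psi+J+\mu(M(x_t)-q)+\frac12(\mu^2+\kappa u_z)\|N(x_t)\|^2 .
$$

By (2.2), this is

$$
\Bigl[\kappa\frac{\psi_t}\psi+J+\Lambda(\mu)-\mu q+\frac\kappa2u_zv(\mu)\Bigr]+\Bigl[\kappa u_z\,\hat x(\mu)\cdot\delta-\frac{\mu(1-\mu)-\kappa u_z}2\|\delta\|^2\Bigr].
$$

By (3.8), the first bracket is $\kappa H\psi/\psi+O(\mathcal E(\psi))$. For small $\epsilon$, the number $\mu(1-\mu)-\kappa u_z$ has the sign of $\lambda$ and is bounded away from zero. Hence, whatever $\delta$ is, the second bracket is at most $O(u_z^2)$ if $\lambda>0$ and at least $-O(u_z^2)$ if $\lambda<0$. Moreover, $u_z^2=O(\mathcal E(\psi))$. The claim follows from (3.2) for $\psi$, since $v/(24\epsilon)$ can be made as large as we please.

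For part 2, note that $u$ is bounded and uniformly Lipschitz in $z$. Thus (2.1) and (3.7) form a stochastic differential equation with a unique strong solution. We take for $\pi_t$ the vector of least norm with $b^T\pi_t=x_t+\beta^{(1)}$, which is bounded.

Let $k(t,z)=k_i(T-t,z)$. By (2.2) and (2.3), the drift divided by $e^{Jt+\lambda z_t}\psi^{\kappa-1}$ equals

$$
Bk+k_t+\bigl(\Lambda'(\mu)-q-uv(\mu)\bigr)k_z+\frac{v(\mu)}2k_{zz},
$$

where

$$
B=(\kappa-1)\frac{\psi_t}\psi+J+\Lambda(\mu)-\mu q-u(\Lambda'(\mu)-q)+\frac{v(\mu)}2\bigl(u^2+(\kappa-1)u_z\bigr).
$$

By (3.8), the normalised drift is therefore

$$
(\kappa-1)\,k\,\frac{H\psi}\psi+Hk+O\bigl(k\,\mathcal E(\psi)+u^2|k_z|+|u||k_{zz}|\bigr). \tag{3.9}
$$

In both cases under consideration, the first two terms have the required sign. The first is at least $|\kappa-1|vk\,\mathcal E(\psi)/(24\epsilon)$ in absolute value. Where $k>0$, Young's inequality gives

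$$
u^2|k_z|+|u||k_{zz}|\le k\bigl(2\mathcal E(\psi)+\mathcal E(k)\bigr).
$$

So, for small $\epsilon$, the first two terms in (3.9) dominate the remainder if $k$ satisfies (3.2) or the first alternative in (3.3). Under the second alternative, we use instead the bound $u^2|k_z|+|u||k_{zz}|\le\epsilon(\epsilon|k_z|+|k_{zz}|)$. □

## 4 Proof of Theorem 2.1

In this section $c$ and $C$ denote positive constants that may depend on the coefficients, $q$, the law of $Z_0$, and $\epsilon$. They do not depend on the masses, the portfolio, the horizons, the shift, or $n_0$. We take $\epsilon=\epsilon_0$ unless stated otherwise.

We have $k_i(\tau,0)\asymp(1+\tau)^{-1/2}$. Since $F_i(\xi)=O(\xi^2)$ near zero,

$$
\lim_{\tau\to\infty}k_i(\tau,z)/k_i(\tau,0)=1\quad\text{for every }z. \tag{4.1}
$$

By (2.4), continuity and positivity, $\hat p_t\asymp t^{-1/2}e^{-Jt}$ for $t\ge1$.

**Part 1.** Take any masses with $h_0\le1$. Let $\psi$ be the potential of type 1 with these masses, $m_\infty=1$ and $t_n=n$. Then

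$$
\psi(0,0)\le C,\qquad\psi(T,0)\ge c\,(1+h_{\lceil T\rceil})\quad\text{for }T>0.
$$

Use the portfolio (3.7), which does not depend on $T$, and let $V$ be the process in part 2 of Lemma 3.3.

Suppose that $\lambda<0$, so that $\kappa>1$ and $i=1$. Then $V$ is nonnegative, has nonpositive drift, and can jump only downwards. By localisation and Fatou's lemma, $EV_T\le EV_0$. By (3.6) and the bound $k_1(0,z)\ge ce^{-\epsilon|z|}$, it follows that

$$
e^{JT}E\exp\bigl(\lambda z_T-\kappa\epsilon|z_T|\bigr)\le Ce^{\lambda K}\,T^{-1/2}(1+h_{\lceil T\rceil})^{1-\kappa}. \tag{4.2}
$$

This holds for all $T>0$, all shifts $K$ and every $\epsilon\le\epsilon_0$. Take $K=0$ and $\epsilon=\epsilon_0/\kappa$. The exponential under the expectation is then at least one on $\{L^\pi_T<q\}$. Hence $G^\pi_T\ge c(1+h_{\lceil T\rceil})$ for $T\ge1$.

Suppose that $\lambda>0$, so that $\kappa<1$ and $i=3$. Take $K=-18/\epsilon$. The process $V$ is bounded on $[0,T]$, because $\psi\ge1$ and $k_3$ has bounded support in $z$. It has nonnegative drift and can jump only upwards, so $EV_T\ge EV_0$. By (3.6), (4.1) and Fatou's lemma, there is $n_0$, independent of the masses, such that

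$$
EV_0\ge c\,Ee^{\lambda z_0}k_3(T,z_0)\ge c\,T^{-1/2}\quad\text{for }T\ge n_0.
$$

Next, $k_3(0,z_T)>0$ only if $|z_T|<18/\epsilon$, in which case $L^\pi_T>q$. Therefore (3.6) gives

$$
V_T\le Ce^{JT}(1+h_{\lceil T\rceil})^{\kappa-1}\mathbf 1_{\{L^\pi_T>q\}} .
$$

We again obtain $G^\pi_T\ge c(1+h_{\lceil T\rceil})$, now for $T\ge n_0$.

With the masses from part 2 of Lemma 3.1 we have $1+h_n\ge(1+\phi_n)/2$, and part 1 follows.

**Part 2.** Since $\mathcal V$ is defined through bounded stopping times, we may assume that $\phi$ has finite nonempty support. Take the masses from part 1 of Lemma 3.1. We need to prove that $h_0\le C$.

Let $\psi$ be given by (3.5) with $m_\infty=0$ and the dates $t_n$ of the theorem. We take $i=1$ if $\lambda>0$ and $i=2$ if $\lambda<0$. Below, $n$ runs over the indices with $m_n>0$. We have $\psi(0,0)\asymp h_0$ and $\psi(t_n,0)\asymp h_n$. Since $h_n=\phi_n\le G^\pi_{t_n}$,

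$$
h_n^{\kappa-1}e^{Jt_n}p^\pi_{t_n}\ge cg_n\ \text{ if }\lambda>0,\qquad h_n^{\kappa-1}e^{Jt_n}p^\pi_{t_n}\le Cg_n\ \text{ if }\lambda<0. \tag{4.3}
$$

For any portfolio and shift, the process $V_t=e^{Jt+\lambda z_t}\psi(t,z_t)^\kappa$ vanishes after the last of these dates. Put

$$
\Delta_n=\kappa\, m_n\,e^{Jt_n+\lambda z_{t_n}}\,\psi(t_n,z_{t_n})^{\kappa-1}\,k_i(0,z_{t_n}).
$$

The drop $V_{t_n}-V_{t_n+}$ is at least $\Delta_n$ if $\kappa<1$, by concavity of the power function. It is at most $\Delta_n$ if $\kappa>1$, by convexity.

Suppose that $\lambda>0$. Use the portfolio $\pi$ and shift zero. By part 1 of Lemma 3.3, $V$ is a nonnegative supermartingale between the dates, so $\sum_nE\Delta_n\le EV_0\le Ch_0^\kappa$. Since $\epsilon\le\lambda$, we have $e^{\lambda z}k_1(0,z)\ge c$ for $z\ge0$. By (3.6) and (4.3),

$$
\sum_nE\Delta_n\ge c\sum_nm_nh_n^{\kappa-1}e^{Jt_n}p^\pi_{t_n}\ge c\sum_nm_ng_n=ch_0 .
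$$

As $\kappa<1$, we conclude that $h_0\le C$.

Suppose that $\lambda<0$. Here the tails of $k_2$ have to be controlled, and we do this by mixing $\pi$ with a portfolio from part 1. Let $K>0$ be a constant to be chosen. Let $\pi^*$ be the portfolio of part 1 built from the masses $m_n/h_0$, with parameter $\epsilon/(2\kappa)$ in place of $\epsilon$ and with shift $K$. Let $z^*$ be its state process. By (4.2),

$$
e^{Jt_n}E\exp\bigl(\lambda z^*_{t_n}-\epsilon|z^*_{t_n}|/2\bigr)\le Ce^{\lambda K}g_n\,(h_0/h_n)^{\kappa-1}. \tag{4.4}
$$

The portfolio $(X^\pi\pi+X^{\pi^*}\pi^*)/(X^\pi+X^{\pi^*})$ has wealth $(X^\pi+X^{\pi^*})/2$. We define $V$ with this portfolio and the shift $K+\ln2$, so that

$$
z_t=\ln(Z^\pi_t+Z^{\pi^*}_t)-qt+K\ge z^*_t .
$$

Up to the last date, $V_t$ is bounded by a deterministic multiple of $e^{\lambda z^*_t}$. The supremum of the latter over a bounded interval is integrable, because $\pi^*$ is bounded and $EZ_0^\lambda<\infty$. By part 1 of Lemma 3.3, $V$ is thus a true submartingale between the dates. Using (3.6) and the bound $k_2(0,z)\le Ce^{-\epsilon|z|}$, we obtain

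$$
EV_0\le\sum_nE\Delta_n\le C\sum_nm_nh_n^{\kappa-1}e^{Jt_n}E\exp\bigl(\lambda z_{t_n}-\epsilon|z_{t_n}|\bigr). \tag{4.5}
$$

If $|z_t|<K$, then $L^\pi_t<q$. Also, the function $\lambda z-\epsilon|z|/2$ is decreasing. Considering separately the cases $|z_t|<K$ and $|z_t|\ge K$, we get

$$
e^{\lambda z_t-\epsilon|z_t|}\le e^{|\lambda|K}\mathbf 1_{\{L^\pi_t<q\}}+e^{-\epsilon K/2}\,e^{\lambda z^*_t-\epsilon|z^*_t|/2}.
$$

Substitute this into (4.5) and apply (4.3) and (4.4). The result is

$$
EV_0\le C_1e^{|\lambda|K}h_0+C_1e^{\lambda K-\epsilon K/2}h_0^\kappa, \tag{4.6}
$$

where $C_1$ depends neither on $K$ nor on $n_0$.

On the other hand, all the dates exceed $n_0$, so

$$
EV_0\ge(2e^K)^\lambda\,\psi(0,0)^\kappa\,E\Bigl[Z_0^\lambda\inf_{\tau\ge n_0}\Bigl(\frac{k_2(\tau,\ln(2Z_0)+K)}{k_2(\tau,0)}\Bigr)^\kappa\Bigr].
$$

By (4.1) and monotone convergence, the last expectation tends to $EZ_0^\lambda$ as $n_0\to\infty$. Hence there is $c_1>0$, independent of $K$, such that $EV_0\ge c_1e^{\lambda K}h_0^\kappa$ whenever $n_0$ is large enough in terms of $K$.

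Choose $K$ so that $C_1e^{-\epsilon K/2}\le c_1/2$, and then choose $n_0$. Neither choice depends on $\phi$ or $\pi$. By (4.6), $h_0^{\kappa-1}\le2C_1e^{2|\lambda|K}/c_1$. Since $\kappa>1$, the proof is complete. □

## 5 Proofs of Theorems 2.2 and 2.3

Let $y_t=\ln\hat Z_t-qt$ and $R_t=Z^\pi_t/\hat Z_t$. By (2.2), the process $\hat Z_t^\lambda e^{-\Lambda(\lambda)t}/EZ_0^\lambda$ is a positive martingale with mean one. It defines a consistent family of probability measures on the $\sigma$-algebras $\mathcal F_t$. Under them, $\tilde W_t=W_t-\lambda N(\hat x(\lambda))t$ is a Wiener process. With $\delta_t=x_t-\hat x(\lambda)$, (2.1) and (2.3) give

$$
dy_t=N(\hat x(\lambda))\cdot d\tilde W_t,\qquad dR_t=R_t\,\delta_t\cdot d\tilde W_t,\qquad R_0=1 .
$$

The laws of $(y,R)$ on finite intervals extend to a law $Q$ on $C(\mathbb R_+,\mathbb R^2)$. We work on that space with its natural filtration $(\mathcal G_t)$. There $R$ is a positive supermartingale, so it has an a.s. limit $R_\infty$. The increment $\lambda(y_t-y_s)$ is independent of $\mathcal G_s$ and is centred normal with variance $2J(t-s)$.

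For $\ell\ge0$, let

$$
\omega_t(\ell)=c_0^{-1}\sqrt{2Jt}\;e^{-\lambda y_t}\,\mathbf 1_{\{e^{-\lambda y_t}\le\ell\}},
$$

the inequality being taken as strict if $\lambda<0$. This function is nondecreasing in $\ell$. Undoing the change of measure gives

$$
p^\pi_t=\frac{c_0\,EZ_0^\lambda}{\sqrt{2Jt}}\,e^{-Jt}\rho_t,\qquad\text{where }\rho_t=E_Q\,\omega_t(R_t^\lambda). \tag{5.1}
$$

We have $\int e^{-x}\mathbf 1_{\{e^{-x}\le\ell\}}dx=\ell$, and the integrand is at most $\ell$. Integrating against the normal density therefore shows that, for $s\le t$,

$$
E_Q(\omega_t(\ell)\mid\mathcal G_s)\le C\ell\sqrt{\frac t{1+t-s}},\qquad\lim_{t\to\infty}E_Q(\omega_t(\ell)\mid\mathcal G_s)=\ell. \tag{5.2}
$$

Both statements remain true for $\mathcal G_s$-measurable $\ell$. By dominated convergence,

$$
\lim_{t\to\infty}E_Q\,\omega_t(\Upsilon)=E_Q\Upsilon\quad\text{for bounded }\mathcal G_s\text{-measurable }\Upsilon\ge0. \tag{5.3}
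$$

Taking $\Upsilon=1$ proves (2.4). It also follows that $p^\pi_t/\hat p_t=(1+o(1))\rho_t$.

*Proof of Theorem 2.2.* The ratio in the definition of $\Gamma(\pi)$ equals $E_QR_t^\lambda$. We claim that it converges to $E_QR_\infty^\lambda$. If $0<\lambda<1$, this holds by uniform integrability. If $\lambda<0$, it follows from Fatou's lemma and the inequalities

$$
R_t^\lambda\le E_Q(R_\infty\mid\mathcal G_t)^\lambda\le E_Q(R_\infty^\lambda\mid\mathcal G_t).
$$

Thus $\Gamma(\pi)=E_QR_\infty^\lambda$. As $E_QR_\infty\le1$, Jensen's inequality gives the stated range of $\Gamma(\pi)$ and shows that $\Gamma(\pi)=1$ only if $R_\infty=1$ a.s. In that case $R_t\ge1$ and $E_QR_t\le1$, so $R_t=1$ a.s. for every $t$. By equivalence of the measures on finite intervals, $Z^\pi$ and $\hat Z$ are indistinguishable. The converse is clear.

Now let $A$ be any set that is not thin. There is $\eta>0$ such that, for every $l$, some finite set $B_l\subset\lceil A\rceil\cap(l,\infty)$ is met by $\Xi$ with probability at least $\eta$. Apply part 1 of Lemma 3.1 to $\mathbf 1_{B_l}$. It gives masses, depending on $l$, with $\eta\le h_0\le1$ and with $h_n=1$ whenever $m_n>0$. For those $n$, choose $t_n\in A\cap(n-1,n]$. Define the weighted averages

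$$
\Omega_l(\ell)=\frac1{h_0}\sum_nm_ng_n\,\omega_{t_n}(\ell),\qquad\bar\rho_l=\frac1{h_0}\sum_nm_ng_n\,\rho_{t_n}.
$$

Put $t_0=0$. By (5.2), if $n=0$ or $m_n>0$, then

$$
E_Q\Bigl(\sum_{j\ge n}m_jg_j\,\omega_{t_j}(\ell)\Bigm|\mathcal G_{t_n}\Bigr)\le C\ell h_n\le C\ell .
$$

Let $\nu$ be a positive integer. Expand $\Omega_l(\ell)^\nu$, order the indices, and condition successively, starting from the last index. This gives, uniformly in $l$,

$$
E_Q\,\Omega_l(\ell)^\nu\le\nu!\,(C\ell/\eta)^\nu. \tag{5.4}
$$

We next show that

$$
\lim_{l\to\infty}E_Q\,\Omega_l(\Upsilon)=E_Q\Upsilon \tag{5.5}
$$

for every bounded random variable $\Upsilon\ge0$, which may depend on the whole path. Suppose that $\Upsilon\le\ell$. Let $\Upsilon'=E_Q(\Upsilon\mid\mathcal G_s)$ and $\varepsilon>0$. Off the event $D=\{|\Upsilon-\Upsilon'|>\varepsilon\}$,

$$
\Omega_l((\Upsilon'-\varepsilon)^+)\le\Omega_l(\Upsilon)\le\Omega_l(\Upsilon'+\varepsilon).
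$$

By (5.4) with $\nu=2$, we have $E_Q\Omega_l(\ell)\mathbf 1_D\le C\ell\, Q(D)^{1/2}/\eta$. By (5.3), therefore,

$$
\limsup_{l\to\infty}\bigl|E_Q\Omega_l(\Upsilon)-E_Q\Upsilon\bigr|\le\varepsilon+C\ell\,Q(D)^{1/2}/\eta .
$$

Letting $s\to\infty$ and then $\varepsilon\to0$ proves (5.5).

For $l\ge s$ we have $\bar\rho_l\ge E_Q\Omega_l(\inf_{t\ge s}R_t^\lambda)$. Apply (5.5) to truncations of this infimum, remove the truncation, and let $s\to\infty$. Monotone convergence gives

$$
\liminf_{l\to\infty}\bar\rho_l\ge\Gamma(\pi). \tag{5.6}
$$

Suppose that $0<\lambda<1$, and let $\Upsilon=\sup_{t\ge s}R_t^\lambda$. By the maximal inequality for nonnegative supermartingales, $Q(\Upsilon>\ell)\le\ell^{-1/\lambda}$. Choose $\nu$ with $(1-1/\nu)/\lambda>1$. By Hölder's inequality and (5.4),

$$
E_Q\,\Omega_l(\Upsilon)\mathbf 1_{\{\Upsilon>\ell\}}\le\sum_{j\ge0}E_Q\,\Omega_l(2^{j+1}\ell)\mathbf 1_{\{\Upsilon>2^j\ell\}}\le C_{\nu,\eta}\sum_{j\ge0}(2^j\ell)^{1-(1-1/\nu)/\lambda}.
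$$

The right-hand side does not depend on $l$ and tends to zero as $\ell\to\infty$. So (5.5) holds for this $\Upsilon$ too. Since $\bar\rho_l\le E_Q\Omega_l(\Upsilon)$ for $l\ge s$, letting $s\to\infty$ and using dominated convergence gives

$$
\limsup_{l\to\infty}\bar\rho_l\le\Gamma(\pi)\quad\text{if }\lambda>0. \tag{5.7}
$$

Each $\bar\rho_l$ is an average of values of $\rho$ on $A$. Hence (5.6) shows that $\{t:\rho_t\le c\}$ is thin for every $c<\Gamma(\pi)$. If $\lambda>0$, then (5.7) shows that $\{t:\rho_t\ge c\}$ is thin for every $c>\Gamma(\pi)$.

Enumerate these sets, for rational $c$, as $A_1,A_2,\dots$. Choose integers $l_j$ with $\chi(A_j\cap(l_j,\infty))\le2^{-j}$, and let $A_\pi=\bigcup_j\bigl(A_j\cap(l_j,\infty)\bigr)$. By the Borel–Cantelli lemma, $\Xi$ a.s. meets only finitely many of the sets $\lceil A_j\cap(l_j,\infty)\rceil$, and it meets each in a finite set. Thus $A_\pi$ is thin, and the required limit relations hold off $A_\pi$. □

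*Proof of Theorem 2.3.* If $A$ is not thin, then $A\setminus A_\pi$ is unbounded, and the first assertion follows from Theorem 2.2.

If $A$ is thin, choose integers $n_0<l_1<l_2<\cdots$ with $\chi(A\cap(l_j,\infty))\le2^{-j}$, and let

$$
\phi_n=\sum_{j\ge1}\mathbf 1_{\{n\in\lceil A\rceil,\ n>l_j\}}.
$$

Then $\mathcal V(\phi)\le\sum_j2^{-j}=1$, and $\phi_n\to\infty$ along $\lceil A\rceil$. The portfolio in part 1 of Theorem 2.1 has $G^\pi_t\to\infty$ along $A$, which is the second assertion. □

## 6 Concluding remarks

We illustrate the results with several schedules of reviews.

**One horizon.** For $A=\{T\}$ we have $\chi(A)\asymp T^{-1/2}$. By (2.5) and (2.6), the optimal probability is of order $T^{-\kappa/2}e^{-JT}$. This can be checked against the known solution for a complete market. If $\sigma=0$ and $Z_0=1$, the greatest outperformance probability is

$$
\Phi\bigl(\Phi^{-1}(e^{-(q-q_0)T})+\|\theta\|\sqrt T\bigr),
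$$

where $\Phi$ is the standard normal distribution function, see [4, 9]. Its expansion gives the same order, with $\kappa=\|\theta\|/\sqrt{2(q-q_0)}$.

**An uncertain horizon.** Let $A=[T,T+D]$ with $1\le D\le T$. The expected number of points of $\Xi$ in $\lceil A\rceil$ is of order $D/\sqrt T$, and so is the expected number in a window twice as long. By the strong Markov property, the first is at most $C\sqrt D\,\chi(A)$ and the second is at least $c\sqrt D\,\chi(A)$. Hence $\chi(A)\asymp\sqrt{D/T}$. For large $T$, the best probability that one portfolio can guarantee throughout the window is thus of order

$$
D^{(\kappa-1)/2}\,T^{-\kappa/2}\,e^{-Jt},\qquad t\in[T,T+D].
$$

The advantage over $\hat\pi$ shrinks to a bounded factor when $D$ is comparable with $T$.

**Reviews at the times $j^\gamma$.** For $\gamma\ge1$, the set $\{j^\gamma:j\ge1\}$ is thin if and only if $\gamma>2$. For $\gamma>2$ this follows from the Borel–Cantelli lemma. For $\gamma\le2$, put $n_j=\lceil j^\gamma\rceil$. Then $\sum_jg_{n_j}=\infty$, and $g_{n_j-n_i}\le C(1+j-i)^{-\gamma/2}$ for $j\ge i$. The second moment inequality shows that $\Xi$ meets every tail of $(n_j)$ with probability bounded away from zero.

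**General schedules.** Thinness has a capacity criterion, see [2, Corollary 3.3]. In particular, by Example 1 of that paper, $\bigcup_j[2^j,2^j+D_j]$ with $1\le D_j\le2^j$ is thin if and only if $\sum_j\sqrt{D_j}\,2^{-j/2}<\infty$.

Under (H), the class of schedules along which $\hat\pi$ can be beaten does not depend on the market or on the target. Up to constants, these enter the size of the improvement only through $\kappa$. Our proofs use constant coefficients and one fixed target. They do not cover factor models, and they do not identify the best constants in Theorem 2.1.
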